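\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Qu}{\overline Q}
\newcommand{\Ql}{\underline Q}
\newcommand{\zu}{\bar z}
\newcommand{\zc}{z^{C}}

\title{Bounding Attrition Bias without a Response Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When attrition may depend on the missing outcome in any way, baseline data do not by themselves tighten worst-case bounds. This paper shows that they can under one restriction on outcomes: the direction of a unit's change in rank is a fair coin, independent of the lower of its two ranks. Exchangeability of ranks over time is sufficient. For continuous observed outcomes, with some attrition at all baseline ranks, we bound the entire follow-up distribution. This bounds the population average treatment effect under random assignment, or under a changes-in-changes outcome model with common support. We characterize the identified set exactly and give a condition on the data under which the bounds are attained. The bounds equal the worst-case bounds when the baseline is uninformative. They collapse to the changes-in-changes correction when respondents keep their order and at least half respond at each baseline rank. In a class of persistent fixed effects models, their width is of the order of the attrition rate times the size of transitory shocks, even for unbounded outcomes. A sorting algorithm with no tuning parameter yields confidence bands that are valid in finite samples.
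\end{abstract}

\section{Introduction}

People often leave a study because of what happened to them after the baseline survey. A business fails, or a better job requires a move. Attrition then depends on the very outcome that is missing. A researcher who will not restrict this dependence is left with the worst-case bounds of Manski (1989) and Horowitz and Manski (2000). These place every attritor at an end of the support. They are infinite for unbounded outcomes, and conditioning on the baseline outcome does not narrow them, however well it predicts the outcomes of respondents.

Ghanem, Hirshleifer, K\'edagni and Ortiz-Becerra (2024), henceforth GHKO, propose to restrict the outcome model instead. They adapt the changes-in-changes (CiC) model of Athey and Imbens (2006) and identify the average treatment effect (ATE) for the study population. Their main assumption, however, is that the unobservable has a stable distribution \emph{conditional on response}, and this restricts response too. Their Corollary 1 derives it from two conditions: the unobservables of the two periods are exchangeable, and response is a symmetric function of them. Their Example 3 shows that it fails when response depends on the follow-up outcome alone.

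This paper asks what the restriction on outcomes delivers by itself. We drop the condition on response and weaken exchangeability to what we call sign reversibility. It says that as many units rise from any given rank as fall to it. We assume throughout that observed outcomes are continuous and that there is some attrition in every range of baseline ranks.

The answer comes from a counting argument. Under sign reversibility, the baseline and follow-up ranks of the units who fall, pooled together, are uniformly distributed. Now suppose that many attritors had very high follow-up outcomes. Many respondents would then have fallen in rank, and their pooled ranks might not fit under the uniform distribution. Theorem \ref{th:bounds} shows that there is a unique curve at which they fit exactly, and that this curve bounds all quantiles at once. In a sample, the curve is traced by removing in turn the respondent with the lowest follow-up outcome and the unit with the lowest baseline outcome.

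Theorem \ref{th:sharp} characterizes the identified set and shows that the curve is attained under a condition that can be checked on the data. When that condition fails, the curve is still a valid bound but may be conservative. Corollary \ref{cor:ate} gives bounds on the ATE, with or without random assignment. Theorem \ref{th:band} shows that advancing the sample curve by $O(\sqrt n)$ order statistics gives a finite-sample confidence band under every response mechanism.

The gain over worst-case bounds can be one of order. In a fixed effects model with sufficiently persistent outcomes and attrition rates of at most $\varepsilon$ given either period's outcome, the bounds on the mean of an unbounded outcome have width $O(\varepsilon)$, where worst-case bounds are infinite (Proposition \ref{pr:width}). Suppose instead that the data come from a Gaussian copula with correlation $\rho>0$, bounded outcomes, and completely random attrition at rate $\varepsilon$. The bounds are then sharp, and the share of the population that they place at an end of the support falls from $\varepsilon$ to $\varepsilon^{(1+\rho)/(1-\rho)+o(1)}$ (Proposition \ref{pr:gauss}). The researcher does not need to know that either design generated the data.

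The paper adds to the literature on nonignorable attrition. Point identification has been obtained by excluding a variable from the response equation (Hausman and Wise, 1979; D'Haultf\oe uille, 2010), or by combining a separable response index with a refreshment sample (Hirano et al., 2001; Franguridi et al., 2025). Lee (2009) bounds the effect on always-responders. Rathnayake et al.\ (2024) and Viviens (2025) bound effects for such latent strata in difference-in-differences and CiC designs.

Three earlier ideas are closest to the argument here. First, a median has informative worst-case bounds even when a mean does not (Manski, 1994), so symmetry of the change in an additive outcome model bounds the mean change. Our curve plays the role of that median when the transformation between periods is an unknown monotone function. Second, Honor\'e (1992) uses exchangeability over time in linear panels with a known truncation or censoring rule, and Khan, Ponomareva and Tamer (2016) use stationarity to bound slopes under endogenous censoring. Andrews and Kasy (2019) infer selection from the asymmetry of two exchangeable measurements on a known scale. Third, removing mass at equal speeds along two orderings is the simultaneous eating procedure of Bogomolnaia and Moulin (2001). To our knowledge, it has not been used to bound a distribution with missing data.

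Section \ref{sec:main} presents the model, the identification results and inference. Section \ref{sec:comp} relates the bounds to existing corrections. Section \ref{sec:ill} studies their width in two designs, and Section \ref{sec:concl} concludes. Proofs are collected in the appendix.

\section{Attrition Bounds via Sign Reversibility}\label{sec:main}

\subsection{The Model and Parameters of Interest}

Let $G\in\{0,1\}$ indicate the treatment group. The baseline outcome $Y_0$ is always observed. The follow-up outcome $Y_1=Y_1(G)$ is observed only when $R=1$. The parameters of interest are the distributions of $Y_1(0)$ and $Y_1(1)$ and, when they are integrable, $\text{ATE}=E[Y_1(1)-Y_1(0)]$.

Most of the analysis concerns one group at a time. Except in Section \ref{sec:pop}, all probabilities are conditional on $G=g$, and we omit $g$. Write
\[
r=P(R=1),\qquad F(x)=P(Y_0\le x),\qquad H(y)=P(Y_1\le y,\,R=1),\qquad V_0=F(Y_0).
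\]

\begin{assumption}[Observed Distribution]\label{as:obs}
\leavevmode
\begin{enumerate}
\item $F$ and $H$ are continuous and $r>0$. The outcome $Y_1$ lies in a known closed interval $\mathbb Y\subseteq\mathbb R$ with endpoints $-\infty\le y_L<y_U\le\infty$.
\item $P(R=0,\ a<V_0<b)>0$ whenever $0\le a<b\le1$.
\end{enumerate}
\end{assumption}

Apart from the choice of $\mathbb Y$, which may be the real line, these are conditions on observables.

\begin{assumption}[Sign Reversibility]\label{as:rev}
$Y_1=Q(V_1)$, where $Q:(0,1)\to\mathbb Y$ is nondecreasing and $V_1$ is uniform on $(0,1)$. There is a label $S\in\{-1,1\}$, equal to the sign of $V_1-V_0$ whenever $V_1\ne V_0$, such that
\begin{equation}\label{eq:rev}
P(S=1,\ V_0\le t)=P(S=-1,\ V_1\le t)\qquad\text{for all }t\in[0,1].
\end{equation}
\end{assumption}

The first sentence is a normalization: $Q$ is the follow-up quantile function of the whole group, attritors included, and $V_1$ is the follow-up rank. The restriction is \eqref{eq:rev}. It says that $S$ is a fair coin independent of $\min(V_0,V_1)$. Units whose rank does not change may be labeled in any way that achieves this. Since $V_0$ is uniform, \eqref{eq:rev} is equivalent to
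\begin{equation}\label{eq:pool}
P(S=-1,\ V_0\le t)+P(S=-1,\ V_1\le t)=t\qquad\text{for all }t\in[0,1].
\end{equation}

\subsubsection{Sign Reversibility and Response Models}

Response does not appear in Assumption \ref{as:rev}. It may depend on treatment, on both outcomes and on any other unobservable. The marginal distribution of the outcome may also change freely over time and with treatment.

\begin{example}\label{ex:ghko}
Let $Y_0=\mu_0(U_0)$ and $Y_1(d)=\mu_1(d,U_1)$, with both functions strictly increasing in the unobservable. Suppose that, given $G$, the pair $(U_0,U_1)$ is exchangeable with continuous marginals. Then the ranks are exchangeable, and Assumption \ref{as:rev} holds with ties broken by a fair coin. This covers $U_j=\alpha+\eta_j$ with shocks that are i.i.d.\ given $\alpha$, and every Gaussian copula. In particular, it covers the rule $R=1\{U_1\le c_0+c_1G\}$ in Example 3 of GHKO.
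\end{example}

The assumption does rule out some outcome dynamics. It fails, for instance, if most units climb slowly while a few drop sharply. Remark \ref{rem:sens} allows for such departures.

\subsection{Identification Results}

For respondents, let $Z=H(Y_1)$, and let $\Pi$ be the law of $(V_0,Z)$ on the event $\{R=1\}$. The measure $\Pi$ is identified. It has mass $r$, and its second marginal is Lebesgue measure on $[0,r]$. What is unknown is where the respondents sit in the follow-up ranking:
\[
z(t)=P(V_1\le t,\ R=1).
\]
This function is nondecreasing and $1$-Lipschitz, with $z(0)=0$ and $z(1)=r$. Because $H$ is continuous and $\{Y_1<Q(t)\}\subseteq\{V_1\le t\}\subseteq\{Y_1\le Q(t)\}$,
\begin{equation}\label{eq:z}
z(t)=H(Q(t)),\qquad\text{and so}\qquad Z=z(V_1).
\end{equation}
A bound on $z$ is therefore a bound on $Q$. In this notation, the CiC correction sets $z$ equal to
\[
\zc(t)=P(V_0\le t,\ R=1).
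\]

Any candidate for $z$ divides the respondents into those who fell, who lie below its graph, and those who rose. The next definition compares the former with \eqref{eq:pool}.

\begin{definition}\label{def:front}
A \emph{frontier} is a pair $(\zeta,\omega)$. The curve $\zeta:[0,1]\to[0,r]$ is nondecreasing and right-continuous, with $\zeta(1)=r$. The weight $\omega(x,w)\in[0,1]$ is measurable, equals $1$ if $w<\zeta(x)$, and equals $0$ if $w>\zeta(x)$. Put
\[
d\nu=\omega\,d\Pi,\qquad M(t)=\nu\{V_0\le t\}+\nu\{Z\le\zeta(t)\},\qquad t_\zeta=\min\{t:\zeta(t)=r\}.
\]
The frontier is
\begin{enumerate}
\item a \emph{subsolution} if $M(0)=0$ and $t-M(t)$ is nondecreasing on $[0,1]$;
\item a \emph{supersolution} if $M(t)-t$ is nondecreasing on $[0,t_\zeta)$;
\item \emph{balanced} if $M(t)=t$ on $[0,t_\zeta]$.
\end{enumerate}
\end{definition}

The weight matters only if respondents lie on the curve with positive probability. A balanced frontier is a supersolution. It is also a subsolution, since only the first term of $M$ grows after $t_\zeta$.

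\begin{lemma}[Comparison]\label{le:comp}
Under Assumption \ref{as:obs}, if $(\zeta_1,\omega_1)$ is a subsolution and $(\zeta_2,\omega_2)$ is a supersolution, then $\zeta_1\le\zeta_2$.
\end{lemma}

The lemma requires neither a joint density nor positive dependence between the two periods.

\subsubsection{Identification Results for Each Group}

\begin{theorem}[Bounds under Unrestricted Response]\label{th:bounds}
Under Assumption \ref{as:obs}, a balanced frontier exists, and its curve $\zu$ is unique. If Assumption \ref{as:rev} also holds, then $z\le\zu$, and hence
\[
Q(t)\le\Qu(t):=\sup\{y\in\mathbb Y:H(y)\le\zu(t)\}\qquad\text{for all }t\in(0,1).
\]
If in addition every attritor has $S=1$, then $z=\zu$.
\end{theorem}

The lower bound follows by reflection. By \eqref{eq:rev} and uniformity, the law of $V_0$ on $\{S=-1\}$ equals that of $V_1$ on $\{S=1\}$. So $(-Y_0,-Y_1)$ satisfies both assumptions, with ranks $1-V_j$ and label $-S$. If $\Qu^-$ is its upper bound, then
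\[
Q(t)\ge\Ql(t):=-\Qu^-(1-t).
\]
Each statement about $\Qu$ below has a counterpart for $\Ql$.

Write $t^*=t_{\zu}$. The upper bound places a share $1-t^*$ of the group at $y_U$. The curve has a simple description. Let one threshold rise through the baseline outcomes of all units, and another through the follow-up outcomes of respondents. Each unit is removed by the first threshold to reach it. The mass removed by the first is $t-\nu\{V_0\le t\}$, and that removed by the second is $\nu\{Z\le\zeta(t)\}$. Along $\zu$, the two thresholds remove mass at the same speed.

We next ask whether the bounds use all the information in the model. Let $\mathcal Q$ be the identified set, that is, the set of all $Q$ for which some law of $(Y_0,V_1,S,R)$ satisfies Assumption \ref{as:rev} and reproduces the data. Call a nondecreasing $Q:(0,1)\to\mathbb Y$ \emph{admissible} if $H\circ Q$ is $1$-Lipschitz, with limits $0$ at $0$ and $r$ at $1$. An admissible $Q$ assigns to each respondent the rank
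\begin{equation}\label{eq:rank}
V_1=\min\{t:H(Q(t))\ge Z\}.
\end{equation}
With these ranks, let $n_j^+$ and $n_j^-$ be the densities of $V_j$ on $\{R=1,V_1>V_0\}$ and on $\{R=1,V_1<V_0\}$. Let $n^=$ be the density of $V_0$ on $\{R=1,V_1=V_0\}$. Define
\begin{align*}
\ell&=\max\{n_0^+,\ n_1^-,\ (n_0^++n_1^-+n^=)/2\},\\
h&=\max\{n_1^+,\ n_0^-,\ (n_1^++n_0^-+n^=)/2\},\\
\chi(t)&=\max\{P(R=1,\,V_0\le t<V_1),\ P(R=1,\,V_1\le t<V_0)\}.
\end{align*}
All three are determined by $Q$ and the data.

\begin{theorem}[Identified Set and Sharpness]\label{th:sharp}
Suppose that Assumption \ref{as:obs} holds.
\begin{enumerate}
\item $Q\in\mathcal Q$ if and only if $Q$ is admissible, $\ell+h\le1$ almost everywhere, and
\begin{equation}\label{eq:set}
\chi(t)\le\min\Big\{\int_0^t(1-2h),\ \int_t^1(1-2\ell)\Big\}\qquad\text{for all }t\in[0,1].
\end{equation}
\item Suppose that $\Qu$ is finite on $(0,1)$. If
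\begin{equation}\label{eq:attain}
\zu(0)=0,\qquad \zu\text{ is $1$-Lipschitz},\qquad \zu\ge\zc,
\end{equation}
then $\Qu\in\mathcal Q$, so one distribution attains the upper bound at all quantiles. If $\Pi$ has a density, \eqref{eq:attain} is also necessary for $\Qu\in\mathcal Q$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:attain} says that $t-\zu(t)$, the distribution of ranks that the bound leaves to attritors, is a proper subdistribution lying stochastically above their baseline ranks. Section \ref{sec:gauss} verifies it in a Gaussian design. Part 1 also gives the testable content of Assumption \ref{as:rev}, which is that some $Q$ meets the stated conditions.

\begin{remark}[Exchangeability]
The bounds remain valid if the ranks are assumed exchangeable, but the identified set may then be smaller. For an admissible $Q$, let $\Gamma$ be the law of $(V_0,V_1)$ on $\{R=1\}$ and $\Gamma'$ its mirror image. Then $Q$ is compatible with exchangeability if and only if the first marginal of $\Gamma\vee\Gamma'$ is dominated by Lebesgue measure. Indeed, a symmetric law that dominates $\Gamma$ dominates $\Gamma\vee\Gamma'$, and any remaining mass can be put on the diagonal. This is an envelope argument in the manner of Kitagawa (2021).
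\end{remark}

\begin{remark}[Departures from Reversibility]\label{rem:sens}
Replace \eqref{eq:rev} by the condition that $P(S=-1,V_1\in I)-P(S=1,V_0\in I)\le\delta$ for all intervals $I$. The proof of Theorem \ref{th:bounds} then gives
\[
\Pi\{V_0>t,\ \zu(t)<Z\le z(t)\}\le\delta\qquad\text{for all }t.
\]
A sensitivity analysis thus only needs to advance the follow-up threshold through a further mass $\delta$.
\end{remark}

\subsubsection{Identification Results for the Study Population}\label{sec:pop}

We now restore the group index and use unconditional probabilities.

\begin{assumption}[Link between Groups]\label{as:link}
One of the following holds.
\begin{enumerate}
\item (Random assignment) $(Y_0,Y_1(0),Y_1(1))\perp G$.
\item (CiC outcome model) $Y_0=\mu_0(U_0)$ and $Y_1(d)=\mu_1(d,U_1)$, with $\mu_0$ strictly increasing and $\mu_1(d,\cdot)$ nondecreasing. Given $G$, the variables $U_0$ and $U_1$ have the same law, and $V_j$ is the rank of $U_j$ in that law. The laws of $Y_0$ in the two groups are mutually absolutely continuous.
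\end{enumerate}
\end{assumption}

\begin{corollary}[Bounds on the ATE]\label{cor:ate}
Suppose that Assumptions \ref{as:obs} and \ref{as:rev} hold in each group, that Assumption \ref{as:link} holds, and that the potential outcomes are integrable. Then $Y_1(d)$ has the same law as $Q_d(F_d(Y_0))$, and
\[
E\big[\Ql_1(F_1(Y_0))-\Qu_0(F_0(Y_0))\big]\ \le\ \text{ATE}\ \le\ E\big[\Qu_1(F_1(Y_0))-\Ql_0(F_0(Y_0))\big].
\]
Under either part of Assumption \ref{as:link} taken alone, a finite endpoint is attained whenever the two functions in it belong to their groups' identified sets.
\end{corollary}

Under random assignment, no relation between a unit's ranks in $Y_1(0)$ and $Y_1(1)$ is needed.

\subsection{Estimation and Inference}\label{sec:inf}

Take a random sample of $n$ units from one group, and remove them in rounds. Round $k$ has two steps.
\begin{enumerate}
\item \emph{Follow-up step.} Remove the remaining respondent with the lowest $Y_1$.
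\item \emph{Baseline step.} Remove the remaining unit, respondent or not, with the lowest $Y_0$. Call its baseline outcome $x_k$.
\end{enumerate}
Stop when a step cannot be carried out. The proof of Theorem \ref{th:bounds} shows that the outcomes removed in successive rounds trace out $\zu$ in the limit, on the scales of $F$ and $H$.

Let $\xi_1,\dots,\xi_n$ be independent fair signs, and let $c_n$ be the $1-\gamma$ quantile of
\[
\Lambda_n=\max_{0\le j\le k\le n}(\xi_{j+1}+\dots+\xi_k).
\]
This number does not depend on the data. Since $\Lambda_n$ is at most the range of a simple random walk, Hoeffding's maximal inequality gives $c_n\le\sqrt{8n\log(2/\gamma)}$.

For a baseline value $x$, find the first completed round with $x_k\ge x$. Let $\hat q(x)$ be the $(c_n+2)$th smallest $Y_1$ among the respondents who remain after that round. If there is no such round or respondent, set $\hat q(x)=y_U$.

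\begin{theorem}[Finite-Sample Confidence Band]\label{th:band}
Under Assumptions \ref{as:obs} and \ref{as:rev}, for every $n$,
\[
P\big(Q(F(x))\le\hat q(x)\text{ for all }x\text{ with }0<F(x)<1\big)\ge1-\gamma .
\]
If $\Pi$ has a positive density on $(0,1)\times(0,r)$ and $0<F(x)<t^*$, then $H(\hat q(x))\to\zu(F(x))$ almost surely.
\end{theorem}

The band converts into one for $Q$. The empirical distribution $\hat F$ satisfies $\sup|\hat F-F|\le e$ with probability at least $1-2\exp(-2ne^2)$ (Massart, 1990). On both events, $Q(t)\le\hat q(\hat F^{-1}(t+e))$ for $t<1-e$, and $Q\le y_U$ elsewhere. Integration and a union bound over sides and groups give a finite-sample confidence interval for the ATE in a randomized experiment. That interval is finite only if $\mathbb Y$ is bounded.

\section{Comparison with Existing Attrition Corrections}\label{sec:comp}

\subsection{Worst-Case Bounds and the CiC Correction}

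Worst-case bounds use only that $z(t)\le\min(t,r)$ and its reflection. The CiC correction assumes $z=\zc$. Both arise as special cases of Theorem \ref{th:bounds}, and the data determine which case applies.

\begin{proposition}[Two Extreme Cases]\label{pr:ext}
Suppose that Assumption \ref{as:obs} holds.
\begin{enumerate}
\item If $(R,RY_1)$ is independent of $Y_0$, then $\zu(t)=\min(t,r)$, and $\Ql$ and $\Qu$ are the worst-case bounds.
\item If $Y_1$ is a strictly increasing function of $Y_0$ among respondents, and $P(R=1\mid Y_0)\ge1/2$, then $\zu=\zc$. Both $\Ql$ and $\Qu$ equal the CiC correction at all but countably many $t$.
\end{enumerate}
\end{proposition}

Part 2 does not assume that attritors keep their order. Between the two extremes, the bounds show how far the truth can lie from the CiC correction when response is not symmetric. For some data, one of the bounds may be weaker than its worst-case counterpart, and the two should then be intersected. This cannot happen to $\Qu$ under \eqref{eq:attain}.

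The conditions in Corollary 1 of GHKO imply Assumption \ref{as:rev} and $z=\zc$. A CiC correction outside the bounds therefore refutes those conditions. Their conditional time-invariance assumption by itself neither implies nor is implied by Assumption \ref{as:rev}.

\subsection{Weighting and Trimming Approaches}

Inverse probability weighting identifies the ATE if response is independent of the follow-up outcome given baseline data. Lee (2009) allows that dependence, but requires treatment to move response in one direction and bounds the effect on always-responders only. Corollary \ref{cor:ate} uses neither restriction and concerns the whole population. In exchange, it needs a continuous baseline outcome and a restriction on rank dynamics, which those methods do not. Its width is also driven by the attrition in each group, whereas the width of Lee's bounds is driven by the difference in attrition rates.

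\section{Analytical Illustrations}\label{sec:ill}

The designs in this section describe how the data are generated. The researcher still maintains only Assumptions \ref{as:obs} and \ref{as:rev}.

\subsection{Finite Bounds for Unbounded Outcomes}

Let $Y_j=\mu_j(U_j)$ with $\mu_j$ continuous and strictly increasing, and let $U_j=\alpha+\eta_j$. The shocks $(\eta_0,\eta_1)$ are exchangeable and independent of $\alpha$. The fixed effect has a positive density on $\mathbb R$ whose logarithm is $L$-Lipschitz, as the logistic and Student distributions do. Let $F_U$ be the distribution function of $U_j$.

\begin{proposition}[Width of the Bounds]\label{pr:width}
In this design, consider any response mechanism that satisfies Assumption \ref{as:obs} and has $P(R=0\mid U_j)\le\varepsilon$ for $j=0,1$. Suppose that $s\ge0$ satisfies
\begin{equation}\label{eq:persist}
P(|U_1-U_0|\le s\mid U_0)\ge Ls+\varepsilon(1+e^{Ls})\qquad\text{almost surely}.
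\end{equation}
Then, for all $u\in\mathbb R$,
\[
\mu_1(u-s)\le\Ql(F_U(u))\le\Qu(F_U(u))\le\mu_1(u+s).
\]
\end{proposition}

If $\mu_1$ is $C$-Lipschitz and $Y_1$ is integrable, both bounds on $E[Y_1]$ are within $Cs$ of the truth, even when $\mathbb Y=\mathbb R$. For example, let the shocks be independent and uniform on an interval of length $\sigma$, with $L\sigma\le1/2$ and $\varepsilon\le1/6$. At $s=6\varepsilon\sigma$, the left side of \eqref{eq:persist} is at least $6\varepsilon$ and each term on the right is at most $3\varepsilon$. The bounds are then within $6C\varepsilon\sigma$ of the truth.

The case $s=0$ gives point identification. If a share of at least $2\varepsilon$ of the units at each rank keep that rank, the bounds coincide, whichever units drop out.

\subsection{Sharp Bounds under a Gaussian Copula}\label{sec:gauss}

Under a Gaussian copula, extreme ranks do not persist, and the endpoints of $\mathbb Y$ continue to matter. The next result determines how much.

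\begin{proposition}[Gaussian Copula]\label{pr:gauss}
Suppose that $(Y_0,Y_1)$ has continuous marginals and a Gaussian copula with correlation $\rho\in(0,1)$, and that $\mathbb Y$ is bounded. Let $R$ be independent of $(Y_0,Y_1)$, with $P(R=0)=\varepsilon\in(0,1)$. Then $\Ql$ and $\Qu$ belong to $\mathcal Q$. The share placed at $y_U$ by the upper bound is positive and satisfies
\[
1-t^*=\varepsilon^{\frac{1+\rho}{1-\rho}+o(1)}\qquad\text{as }\varepsilon\to0 .
\]
\end{proposition}

The corresponding exponent for worst-case bounds is $1$. Here it is $3$ at $\rho=0.5$ and $9$ at $\rho=0.8$.

\section{Conclusion}\label{sec:concl}

A restriction on rank dynamics alone makes baseline outcomes informative about attrition bias. Under sign reversibility, with continuous observed outcomes and some attrition at all baseline ranks, one curve bounds every follow-up quantile, whatever determines response. The curve can be computed by sorting, comes with a finite-sample confidence band, and is sharp under a condition on the data. When that condition fails, Theorem \ref{th:sharp} still describes the identified set, but we have no closed form for its endpoints. Observed outcomes with mass points are not covered.

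\section*{References}
\begingroup\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}

\noindent\hspace{-1.5em}Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. \emph{American Economic Review} 109, 2766--2794.

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.

Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100, 295--328.

D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.

Franguridi, G., J. Hahn, P. Hoonhout, A. Kapteyn and G. Ridder (2025). Raking for estimation and inference in panel models with nonignorable attrition and refreshment. arXiv:2512.13270.

Ghanem, D., S. Hirshleifer, D. K\'edagni and K. Ortiz-Becerra (2024). Correcting attrition bias using changes-in-changes. \emph{Journal of Econometrics} 241. arXiv:2203.12740.

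Hausman, J. and D. Wise (1979). Attrition bias in experimental and panel data: The Gary income maintenance experiment. \emph{Econometrica} 47, 455--473.

Hirano, K., G. Imbens, G. Ridder and D. Rubin (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica} 69, 1645--1659.

Honor\'e, B. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \emph{Econometrica} 60, 533--565.

Horowitz, J. and C. Manski (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \emph{Journal of the American Statistical Association} 95, 77--84.

Khan, S., M. Ponomareva and E. Tamer (2016). Identification of panel data models with endogenous censoring. \emph{Journal of Econometrics} 194, 57--75.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. \emph{Journal of Econometrics} 225, 231--253.

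Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

Manski, C. (1989). Anatomy of the selection problem. \emph{Journal of Human Resources} 24, 343--360.

Manski, C. (1994). The selection problem. In C. Sims (ed.), \emph{Advances in Econometrics: Sixth World Congress}, vol.~1. Cambridge University Press.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

Rathnayake, G., A. Negi, O. Bartalotti and X. Zhao (2024). Difference-in-differences with sample selection. arXiv:2411.09221.

Viviens, J. (2025). Estimating the intensive margin effect in panel data settings. arXiv:2502.08614.

\endgroup

\appendix
\section{Proof of the Main Results}

Both marginals of $\Pi$ are atomless, and so are those of any $\nu\le\Pi$. We use this without further mention.

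\begin{proof}[Proof of Lemma \ref{le:comp}]
Suppose that $\zeta_1(t_0)>\zeta_2(t_0)$. Then $t_0<1$. By right-continuity there is $t_1>t_0$ with $\zeta_2(t_1)<\zeta_1(t_0)$. Thus $t_1<t_{\zeta_2}$, and $\zeta_1>\zeta_2$ on $[t_0,t_1]$. Let
\[
a=\inf\{t\in[0,t_0]:\zeta_1>\zeta_2\text{ on }[t,t_1]\}.
\]
With the convention $\zeta_1(0-)=0$, we have $\zeta_1(a-)\le\zeta_2(a)\le\zeta_1(a)$. The second inequality follows from right-continuity. For the first, if $a>0$ there are points $t\le a$ arbitrarily close to $a$ with $\zeta_1(t)\le\zeta_2(t)\le\zeta_2(a)$.

The function $M_1$ is nondecreasing and $1$-Lipschitz, with $M_1(0)=0$. In particular it has no jump at $a$, so
\begin{equation}\label{eq:nojump}
\nu_1\{\zeta_2(a)<Z\le\zeta_1(a)\}=0.
\end{equation}

Next, $\nu_2\le\nu_1$ on the two strips $\{a<V_0\le t_1\}$ and $\{\zeta_2(a)<Z\le\zeta_2(t_1)\}$. To see this, take a point $(x,w)$ in either strip with $\omega_2(x,w)>0$. Then $w\le\zeta_2(x)$, so $x>a$ in both cases. If $x\le t_1$, then $w\le\zeta_2(x)<\zeta_1(x)$. If $x>t_1$, the point lies in the second strip, and $w\le\zeta_2(t_1)<\zeta_1(x)$. Either way $\omega_1(x,w)=1$.

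Using \eqref{eq:nojump},
\begin{align}
&[M_1(t_0)-M_1(a)]-[M_2(t_0)-M_2(a)]\nonumber\\
&\quad=(\nu_1-\nu_2)\{a<V_0\le t_0\}+(\nu_1-\nu_2)\{\zeta_2(a)<Z\le\zeta_2(t_0)\}+\nu_1\{\zeta_2(t_0)<Z\le\zeta_1(t_0)\}\nonumber\\
&\quad\ge\nu_1\{\zeta_2(t_0)<Z\le\zeta_1(t_0)\}.\label{eq:key}
\end{align}
The first bracket is at most $t_0-a$ and the second is at least $t_0-a$, so the last line is zero. Since $\zeta_2(t_1)<\zeta_1(t_0)$ and $\nu_2\le\nu_1$ on the second strip, $\nu_2\{\zeta_2(t_0)<Z\le\zeta_2(t_1)\}=0$. Therefore
\[
t_1-t_0\le M_2(t_1)-M_2(t_0)=\nu_2\{t_0<V_0\le t_1\}\le P(R=1,\ t_0<V_0\le t_1).
\]
This contradicts Assumption \ref{as:obs}.2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounds}]
\emph{Uniqueness.} A balanced frontier is both a subsolution and a supersolution, so Lemma \ref{le:comp} applies in both directions.

\emph{Existence.} Run the algorithm of Section \ref{sec:inf} on the first $n$ units of an i.i.d.\ sequence. Let $\Pi_n$ put mass $1/n$ on each respondent's $(V_0,Z)$. Let $\nu_n$ be its restriction to those removed in follow-up steps. Let $J_n$ be the empirical distribution function of $V_0$. We work on the event, of probability one, that there are no ties across units, $\Pi_n\to\Pi$ weakly, and $J_n(t)\to t$ uniformly.

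Let $K$ be the number of completed rounds, $a_k=F(x_k)$ and $a_0=0$. For $t\in[a_{k-1},a_k)$ and $k\le K$, let $\zeta_n(t)$ be the value of $Z$ removed in the follow-up step of round $k$. Put $\zeta_n=r$ on $[a_K,1]$. Every respondent is eventually removed. The measure $\nu_n$ is carried by $\{Z\le\zeta_n(V_0)\}$, and $\Pi_n-\nu_n$ by $\{Z\ge\zeta_n(V_0-)\}$.

For $t\in[a_{k-1},a_k)$, counting removals gives $\nu_n\{Z\le\zeta_n(t)\}=k/n$ and $J_n(t)-\nu_n\{V_0\le t\}=(k-1)/n$. At $t=a_K$, the first quantity is $K/n$ or $(K+1)/n$, and the second is $K/n$. Hence
\begin{equation}\label{eq:disc}
\big|\nu_n\{V_0\le t\}+\nu_n\{Z\le\zeta_n(t)\}-J_n(t)\big|\le1/n\qquad\text{for }t\le a_K.
\end{equation}

Every subsequence has a further subsequence along which $a_K\to t^\dagger$, $\nu_n\to\nu\le\Pi$ weakly, and $\zeta_n\to\zeta$ at the continuity points of $\zeta$ in $(0,1)$. Take $\zeta$ right-continuous with $\zeta(1)=r$. Then $\zeta(t^\dagger)=r$.

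Let $x\in(0,1)$ be a continuity point. If $w>\zeta(x)$, then $\nu_n$ eventually gives no mass to the open set $\{V_0<x,Z>w\}$, so neither does $\nu$. If $w<\zeta(x)$, then likewise $\Pi-\nu$ gives no mass to $\{V_0>x,Z<w\}$. Countably many such sets cover $\{Z>\zeta(V_0)\}$ and $\{Z<\zeta(V_0)\}$, up to countably many vertical lines. So a version of $\omega=d\nu/d\Pi$ makes $(\zeta,\omega)$ a frontier.

The marginal distribution functions of $\nu$ are continuous, so those of $\nu_n$ converge uniformly. Taking limits in \eqref{eq:disc} gives $M(t)=t$ at continuity points below $t^\dagger$. Taking limits at $t=a_K$ gives $M(t^\dagger)=t^\dagger$. Right-continuity extends the equality to $[0,t^\dagger]$, so the frontier is balanced. By uniqueness, we have also shown that almost surely
\begin{equation}\label{eq:cons}
\zeta_n(t)\to\zu(t)\quad\text{at every continuity point $t\in(0,1)$ of $\zu$.}
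\end{equation}

\emph{Validity.} By \eqref{eq:z}, $Z<z(V_0)$ implies $V_1<V_0$, and $Z>z(V_0)$ implies $V_1>V_0$. So $(z,\omega)$ is a frontier for a version of $\omega=P(S=-1\mid V_0,Z,R=1)$. Among respondents, $\{Z\le z(t)\}$ contains $\{V_1\le t\}$, and both events have probability $z(t)$. Hence
\begin{equation}\label{eq:Mtrue}
M(t)=P(R=1,S=-1,V_0\le t)+P(R=1,S=-1,V_1\le t).
\end{equation}
Subtracting this from \eqref{eq:pool},
\begin{equation}\label{eq:slack}
t-M(t)=P(R=0,S=-1,V_0\le t)+P(R=0,S=-1,V_1\le t).
\end{equation}
The right side is nondecreasing and vanishes at $0$. So $(z,\omega)$ is a subsolution, and $z\le\zu$ by Lemma \ref{le:comp}. Then $Q\le\Qu$ by \eqref{eq:z}. If all attritors have $S=1$, then \eqref{eq:slack} is zero, the frontier is balanced, and $z=\zu$.

For Remark \ref{rem:sens}, note that the derivation of \eqref{eq:key} used only that $M_1$ is continuous with $M_1(0)=0$. The function in \eqref{eq:Mtrue} has these properties. Under the condition of the remark, its increment over an interval is at most the length plus $\delta$. If $z(t)>\zu(t)$, then \eqref{eq:key} with $\zeta_1=z$ and $\zeta_2=\zu$ gives $\nu_1\{\zu(t)<Z\le z(t)\}\le\delta$. Finally, $\nu_1=\Pi$ on $\{V_0>t,Z<z(t)\}$.
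\end{proof}

The next proof uses the quantile coupling. Let $f_0$ and $f_1$ be nonnegative densities on $[0,1]$ with $\int_0^t(f_0-f_1)\ge0$ for all $t$ and equality at $t=1$. Matching their quantiles gives a measure with marginals $f_0$ and $f_1$ under which the second coordinate is at least the first.

\begin{proof}[Proof of Theorem \ref{th:sharp}]
For an admissible $Q$, the variable $Z$ almost surely avoids the countably many levels at which $H$ or $H\circ Q$ is flat. So \eqref{eq:rank} is the only rank compatible with \eqref{eq:z}. It satisfies $Q(V_1)=Y_1$ and $P(R=1,V_1\le t)=H(Q(t))$.

\emph{Part 1, necessity.} Let $Q\in\mathcal Q$. It is admissible by \eqref{eq:z}. Let $A$ be the density of $V_0$ on $\{S=1\}$. By \eqref{eq:rev}, it is also the density of $V_1$ on $\{S=-1\}$. By uniformity, $1-A$ is the density of $V_0$ on $\{S=-1\}$ and of $V_1$ on $\{S=1\}$. The minimum and the maximum of the two ranks have densities $2A$ and $2(1-A)$. Each of these densities dominates its counterpart for respondents, so $\ell\le A\le1-h$. Moreover,
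\[
P(V_0\le t<V_1)=P(V_1\le t<V_0)=\int_0^t(2A-1).
\]
Thus
\begin{equation}\label{eq:A}
\ell\le A\le1-h,\qquad\int_0^1(2A-1)=0,\qquad\int_0^t(2A-1)\ge\chi(t)\ \text{ for all }t.
\end{equation}
This gives $\ell+h\le1$. Since $\int_0^t(2A-1)=\int_t^1(1-2A)$, it also gives \eqref{eq:set}.

\emph{Part 1, sufficiency.} Evaluating \eqref{eq:set} at $t=0$ and $t=1$ gives $\int\ell\le1/2\le\int(1-h)$. So we can choose $t_0$ such that the function $A$ equal to $1-h$ on $[0,t_0]$ and to $\ell$ on $(t_0,1]$ has integral $1/2$. It satisfies \eqref{eq:A}: use the first term of \eqref{eq:set} for $t\le t_0$ and the second for $t>t_0$.

Give respondents the ranks \eqref{eq:rank}, and label those with $V_1\ne V_0$ by their sign. We must complete the population so that $(V_0,V_1)$ has marginal densities $(A,1-A)$ on $\{S=1\}$ and $(1-A,A)$ on $\{S=-1\}$. The pairs of densities still to be filled are
\[
(A-n_0^+,\ 1-A-n_1^+)\qquad\text{and}\qquad(1-A-n_0^-,\ A-n_1^-).
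\]
They are nonnegative by \eqref{eq:A}. The minimum of the first pair plus the minimum of the second is the smallest of
\[
1-n_0^+-n_0^-,\qquad 1-n_1^+-n_1^-,\qquad 2A-n_0^+-n_1^-,\qquad 2(1-A)-n_1^+-n_0^-.
\]
Each of these is at least $n^=$. The first is so because $V_0$ is uniform, the second by admissibility, and the last two by \eqref{eq:A}. We can therefore write $n^==s^++s^-$, with $s^+$ and $s^-$ nonnegative and no larger than the respective minima. Label the tied respondents accordingly, and subtract $s^+$ and $s^-$ from both members of the respective pairs.

For the first remaining pair, the integral over $[0,t]$ of the first member minus the second is
\[
\int_0^t(2A-1)-P(R=1,V_0\le t<V_1).
\]
This is nonnegative and vanishes at $t=1$. So the pair has a coupling with $V_1\ge V_0$, which we label $S=1$. In the same way, the second pair has a coupling with $V_1\le V_0$, which we label $S=-1$. Give all these units $R=0$. Their baseline density is $1-n_0^+-n_0^--n^=$, which is that of the observed attritors. In the completed population $V_1$ is uniform and \eqref{eq:rev} holds. Setting $Y_1=Q(V_1)$ reproduces the data.

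\emph{Part 2, sufficiency.} Since $H$ is continuous, $H\circ\Qu=\zu$ on $(0,1)$. Under \eqref{eq:attain}, $\Qu$ is therefore admissible. Give respondents the ranks \eqref{eq:rank}, and let $S=-1$ with probability $\omega(V_0,Z)$, where $(\zu,\omega)$ is balanced. This label agrees with the sign of $V_1-V_0$ when the ranks differ.

Let $k_j^\pm$ be the density of $V_j$ on $\{R=1,S=\pm1\}$, and let $m=1-k_0^+-k_0^-$ be the baseline density of attritors. Balance means that $k_0^-+k_1^-=1$ on $[0,t^*]$. On $(t^*,1]$, only $k_0^-$ among the four densities can be nonzero. Define
\[
f_0=k_1^--k_0^+=m\,1_{[0,t^*]},\qquad f_1=k_0^--k_1^+ .
\]
On $[0,t^*]$ we have $f_1=1-\zu'\ge0$, and elsewhere $f_1=k_0^-\ge0$. Also $\int_0^t(f_0-f_1)=\zu(t)-\zc(t)\ge0$, with equality at $t=1$.

Use the quantile coupling to move the attritors with $V_0\le t^*$ upward to the density $f_1$, and label them $S=1$. Let the other attritors keep their rank, with a fair coin as label. The density of $V_1$ is then $k_0^-+k_1^-+m1_{(t^*,1]}=1$. The same expression is the sum of the densities of $V_0$ and $V_1$ on $\{S=-1\}$. So \eqref{eq:pool} holds, and $\Qu\in\mathcal Q$.

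\emph{Part 2, necessity.} If $\Qu\in\mathcal Q$, some law satisfying the model has $z=\zu$. This gives the first two conditions in \eqref{eq:attain}. If $\Pi$ has a density, the graph of $\zu$ is null, so $M$ does not depend on the choice of weight. Then \eqref{eq:slack} vanishes at $t^*$. For $t\le t^*$, almost every attritor with $V_1\le t$ thus has $S=1$, and hence $V_0\le t$. This gives $t-\zu(t)\le t-\zc(t)$. For $t>t^*$, we have $\zu(t)=r\ge\zc(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ate}]
Under random assignment, $F_d(Y_0)$ is uniform and $Q_d$ is a quantile function of $Y_1(d)$. Under the CiC outcome model, $Q_d(V_1)=\mu_1(d,U_1)$ in group $d$. Since $U_0$ has the same law as $U_1$ there, $Q_d(F_d(Y_0))=\mu_1(d,U_0)$ almost surely in group $d$. By absolute continuity this holds in both groups. Finally, $\mu_1(d,U_0)$ has the same law as $\mu_1(d,U_1)=Y_1(d)$. The bounds follow from Theorem \ref{th:bounds}.

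For attainment, take in each group a law that generates the required function $Q_g$. Under random assignment, draw the follow-up variables of the two groups independently given $Y_0$, and draw $G$ independently of all of them. For the CiC outcome model, set $U_j=F_G^{-1}(V_j)$, $\mu_0(u)=u$ and $\mu_1(d,u)=Q_d(F_d(u))$. Each construction satisfies the relevant part of Assumption \ref{as:link} and reproduces the data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:band}]
Let $W=\min(V_0,V_1)$. It has a continuous law, and $S$ is a fair sign independent of it. When the units are ordered by $W$, their labels are thus independent fair signs. So the largest value $D$ of $\sum_{i:W_i\in I}(-S_i)$ over intervals $I$ has the law of $\Lambda_n$.

Let $b_k$ be the rank $V_1$ removed in the follow-up step of round $k$. Let $a_k=F(x_k)$ and $a_0=0$. Respondents are ordered in the same way by $Y_1$ and by $V_1$, so both sequences increase. Every unit remaining after round $k$ has $V_0>a_k$ and, if it is a respondent, $V_1>b_k$.

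Let $N_k$ be the number of respondents remaining after round $k$ who have $V_1<a_k$. We claim that $N_k\le D+1$. Suppose that $N_k>0$, so that $b_k<a_k$. Let $j$ be the largest index in $\{1,\dots,k\}$ with $b_j\ge a_{j-1}$; the index $1$ always qualifies. Let $I=(b_j,a_k]$.

For $j<i\le k$, the respondent removed in the follow-up step of round $i$ has $V_1=b_i<a_{i-1}<V_0$. It thus has $S=-1$ and $W\in I$. The same is true of the $N_k$ remaining respondents. So at least $k-j+N_k$ units have $S=-1$ and $W\in I$.

Now take a unit with $S=1$ and $W=V_0\in I$. It has been removed by the end of round $k$. It was not removed in the follow-up step of a round $i>j$, by the previous paragraph. Nor was it removed in that of a round $i\le j$, since then $V_1\le b_j<V_0$. So it was removed in the baseline step of a round $i$ with $a_i>b_j\ge a_{j-1}$, which means $j\le i\le k$. There are at most $k-j+1$ such units. Hence $D\ge N_k-1$, as claimed.

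On the event $\{D\le c_n\}$, for every $k$, the $(c_n+2)$th lowest remaining respondent therefore has $V_1\ge a_k$. Its outcome is at least $Q(a_k)$, which is at least $Q(F(x))$ for all $x\le x_k$. This proves coverage.

For the limit, let $t=F(x)$. With a positive density, a jump of $\zu$ at a point below $t^*$ would be a jump of $M$. So $\zu$ is continuous and less than $r$ near $t$. By \eqref{eq:cons}, the round $k$ defining $\hat q(x)$ exists for large $n$, and the value of $Z$ removed in its follow-up step tends to $\zu(t)$. Attritors leave only in baseline steps, so Assumption \ref{as:obs}.2 gives $a_k\to t$.

For small $e>0$ and large $n$, all respondents with $V_0>t+e$ and $\zu(t)+e<Z<\zu(t)+2e$ thus remain after round $k$. Their number is of order $n$, while $c_n=O(\sqrt n)$. So eventually $\zu(t)-e\le H(\hat q(x))\le\zu(t)+2e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ext}]
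In part 1, $\Pi$ is Lebesgue measure on $[0,1]\times[0,r]$.  For $\zeta(t)=\min(t,r)$ and $t\le r$, we get $M(t)=t^2/2+(t-t^2/2)=t$.

In part 2, $\zc$ is strictly increasing and $Z=\zc(V_0)$ for respondents. Take $\zeta=\zc$, with $\omega=1/\{2P(R=1\mid V_0)\}$ on its graph. Both terms of $M(t)$ then equal $t/2$.

In each case the frontier is balanced, so its curve is $\zu$. The same argument applies to the reflected data. In part 2, $\Ql(t)$ and $\Qu(t)$ are therefore the smallest and largest solutions of $H(y)=\zc(t)$. They differ for at most countably many $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:width}]
Condition \eqref{eq:persist} forces $\varepsilon\le1/2$, so $u\mapsto H(\mu_1(u))$ is strictly increasing. Define $\zeta(F_U(u))=H(\mu_1(u+s))$, with $\omega=1$ on the graph. Then $\omega=1\{U_1\le U_0+s\}$.

Let $I$ be a bounded interval and $p=P(U_0\in I)$. The increment of $M$ over $F_U(I)$ is
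\[
P(R=1,\ U_0\in I,\ U_1\le U_0+s)+P(R=1,\ U_1-s\in I,\ U_1\le U_0+s).
\]
Shifting $\alpha$ by $s$ changes the probability of any event concerning $(U_0,U_1)$ by a factor between $e^{-Ls}$ and $e^{Ls}$. Deleting the condition $R=1$ therefore raises the sum by at most $\varepsilon(1+e^{Ls})p$. After this deletion, the second term is at least
\[
e^{-Ls}P(U_1\in I,\ U_1\le U_0+s)=e^{-Ls}P(U_0\in I,\ U_1\ge U_0-s)\ge P(U_0\in I,\ U_1\ge U_0-s)-Lsp,
\]
where the equality uses exchangeability. The increment of $M$ is thus at least
\[
p+P(U_0\in I,\ |U_1-U_0|\le s)-Lsp-\varepsilon(1+e^{Ls})p\ge p .
\]
So $(\zeta,\omega)$ is a supersolution, and $\zu\le\zeta$ by Lemma \ref{le:comp}. Since $H(y)>H(\mu_1(u+s))$ for all $y>\mu_1(u+s)$, it follows that $\Qu(F_U(u))\le\mu_1(u+s)$. The reflected design satisfies the same hypotheses, which gives the lower bound. The middle inequality follows from Theorem \ref{th:bounds}.
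\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:gauss}]
Here $r=1-\varepsilon$ and $z(t)=\zc(t)=rt$, so $\zu\ge\zc$ by Theorem \ref{th:bounds}. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\sigma=\sqrt{1-\rho^2}$. At the point $(t,w)=(\Phi(p),r\Phi(q))$, put
\[
A=(q-\rho p)/\sigma,\qquad B=(p-\rho q)/\sigma .
\]
Then $P(R=1,Z\le w\mid V_0=t)=r\Phi(A)$ and $P(V_0\le t\mid Z=w,R=1)=\Phi(B)$. Also $\phi(p)\phi(A)=\phi(q)\phi(B)$.

\emph{Step 1: lower bound on $1-t^*$.} For $t\le t^*$, balance gives
\[
t^*-t=\nu\{t<V_0\le t^*\}+\nu\{Z>\zu(t)\}\le r(t^*-t)+P(V_0>t,V_1>t).
\]
The inequality holds because $\omega>0$ and $Z>\zu(t)\ge rt$ together imply $V_0>t$ and $V_1>t$. Hence $t^*-t\le P(V_0>t,V_1>t)/\varepsilon$, and this is trivially true for $t>t^*$ as well. Considering the sum of the two normal scores,
\[
P(V_0>t,V_1>t)\le\Phi\big(-p\sqrt{2/(1+\rho)}\big)=(1-t)^{\frac{2}{1+\rho}+o(1)}\qquad\text{as }t\to1 .
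\]
Therefore
\[
1-t^*\ge(1-t)\Big[1-\varepsilon^{-1}(1-t)^{\frac{1-\rho}{1+\rho}+o(1)}\Big],
\]
where the $o(1)$ term does not depend on $\varepsilon$. For fixed $\varepsilon$, the right side is positive for $t$ near $1$, so $t^*<1$. Taking $1-t=\varepsilon^\theta$ with any $\theta>(1+\rho)/(1-\rho)$ gives $1-t^*\ge\varepsilon^\theta/2$ for small $\varepsilon$.

\emph{Step 2: upper bound on $1-t^*$.} Let $\zeta(\Phi(p))=r\Phi(p+1)$ for $p<p_\varepsilon$, and $\zeta=r$ from $\Phi(p_\varepsilon)$ on, with $p_\varepsilon$ chosen below. Along the first piece, $A=((1-\rho)p+1)/\sigma$ and $B=A-\kappa$, where $\kappa=(1+\rho)/\sigma$. Since $\Phi(-B)/\phi(B)=\int_0^\infty e^{-Bx-x^2/2}\,dx$,
\[
M'(t)=r\Phi(A)+r\,\frac{\phi(A)}{\phi(B)}\,\Phi(-B)
=r\Big[1+\int_0^\infty\phi(A+x)(e^{\kappa x}-1)\,dx\Big]
\ge r\big[1+(e^\kappa-1)\Phi(-A-1)\big].
\]
For small $\varepsilon$, choose $p_\varepsilon$ so that $(e^\kappa-1)\Phi(-A-1)=\varepsilon/r$ there. Then $M'\ge1$ for $p<p_\varepsilon$, so the frontier is a supersolution. Lemma \ref{le:comp} gives $t^*\ge\Phi(p_\varepsilon)$. As $\varepsilon\to0$,
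\[
p_\varepsilon^2\sim\frac{2\sigma^2}{(1-\rho)^2}\log\frac1\varepsilon=2\,\frac{1+\rho}{1-\rho}\,\log\frac1\varepsilon .
\]
So $1-t^*\le\varepsilon^{(1+\rho)/(1-\rho)+o(1)}$, which matches Step 1.

\emph{Step 3: attainment.} The density of $\Pi$ is positive and $t^*<1$. Balance therefore forces $\zu(0)=0$ and rules out jumps. By Assumption \ref{as:obs}.2, it also makes $\zu$ strictly increasing on $[0,t^*]$. With $A$ and $B$ evaluated along the curve, the equation $M(t)=t$ reads
\[
\int_0^{\zu(t)}[1-\Phi(B)]\,dw=\int_0^t[1-r\Phi(A)]\,dx .
\]
Both integrands are positive and continuous in the interior. So on $(0,t^*)$,
\begin{equation}\label{eq:ode}
\zu'=\frac{1-r\Phi(A)}{1-\Phi(B)} .
\end{equation}

For fixed $p$, the difference $r\Phi(A)-\Phi(B)$ increases strictly in $q$ from $-1$ to $r$, and it is negative at $q=p$. It therefore has a unique zero $q_*(p)>p$. For fixed $q$, the difference tends to $r$ as $p\to-\infty$. So the curve $w_*(\Phi(p))=r\Phi(q_*(p))$ satisfies $w_*(0+)=0$.

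On this curve $A>B$. Since $\phi/\Phi$ is strictly decreasing,
\[
\beta:=\frac{r\phi(A)}{\phi(B)}=\frac{\phi(A)/\Phi(A)}{\phi(B)/\Phi(B)}<1 .
\]
Implicit differentiation gives $q_*'=(1+\beta\rho)/(\beta+\rho)$, and hence
\[
w_*'=\frac{r\phi(q_*)}{\phi(p)}\,q_*'=\frac{\beta+\beta^2\rho}{\beta+\rho}<1 .
\]
By \eqref{eq:ode}, $\zu'>1$ exactly where $\zu<w_*$. The continuous function $\zu-w_*$ starts at zero and is increasing wherever it is negative, so it is never negative on $(0,t^*)$. Thus $\zu'\le1$, and \eqref{eq:attain} holds. Theorem \ref{th:sharp} gives $\Qu\in\mathcal Q$. The reflected data have the same copula, so $\Ql\in\mathcal Q$ as well.
\end{proof}

\end{document}
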